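\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]

\newenvironment{proof}{\par\smallbreak\noindent{\bf Proof.~}}
{\unskip\nobreak\hfill$\blacksquare$\par\medbreak}
\newenvironment{claim}{\par\smallskip\noindent{\it Claim.}}{\par}
\newenvironment{proofofclaim}{\par\smallbreak\noindent{\it Proof of Claim.}}
{$\;\Box$\par\smallbreak}

\newcommand{\aut}{\mathop{\rm Aut}\nolimits}
\newcommand{\ch}{\mathop{\rm ch}\nolimits}
\newcommand{\ent}{\mathop{\rm Ent}\nolimits}
\newcommand{\sift}{\mbox{\sc Sift}}
\newcommand{\calZ}{\mathcal{Z}}

\title{From Invariants to Canonization\\ with Two Colors, One, or None}
\author{Claude}
\date{Autonomous unpublished manuscript}

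\begin{document}

\sloppy

\maketitle

\begin{abstract}
  A \emph{complete invariant} for a class of graphs tells its members
  apart up to isomorphism, and a \emph{canonical labeling} renumbers
  them so that isomorphic graphs become equal. Gurevich's
  polynomial-time reduction of the second task to the first evaluates
  the invariant on colored graphs, with an unbounded number of colors.
  We prove that two colors (unary relations) are enough for every class
  of graphs, one color for every hereditary class, and no color for
  every class closed under deleting edges. In the same three settings,
  finding isomorphisms reduces to testing isomorphism. A hereditary
  class needs no color if it has bounded functionality, or if the
  automorphisms of its members can be counted in polynomial time. The
  last result rests on an entropy inequality, which shows that every
  $n$-vertex graph has a vertex whose deletion multiplies the number of
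  automorphisms by at most $n^2$. Combining the two techniques, we show
  that isomorphism and canonization of uncolored graphs are downward
  self-reducible: each reduces in polynomial time from $n$ to $n-1$
  vertices. All our reductions are sequential.
\end{abstract}

\section{Introduction}

\noindent
Let $C$ be a class of graphs. A function $f$ is a \emph{complete
invariant} for $C$ if it takes equal values on two members of $C$
precisely when they are isomorphic. A \emph{canonical labeling} for $C$
renumbers the vertices of each member so that isomorphic graphs turn
into one and the same graph. It therefore supplies both a complete
invariant and an explicit isomorphism between any two isomorphic
members.

Gurevich \cite{Gur97} showed how to pass from an invariant to a labeling
in polynomial time; see also \cite{IL90}. His algorithm gives a fresh
color to one vertex after another, each time choosing a vertex that
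minimizes the invariant. It thus needs a complete invariant for the
class $C^*$ of \emph{all colorings} of the graphs in $C$. This is the
form in which the theorem continues to be used (e.g.,
\cite[Theorem~14]{GSW21}). The classical reductions of finding and
counting isomorphisms to testing isomorphism \cite{Mat79,KST93} depend
on colors in the same way.

K\"obler and Verbitsky \cite{KV08} asked whether a complete invariant
for $C$ in NC yields a canonical labeling in NC. They proved this for
hereditary classes with constant-size separators and for classes of
bounded rigidity index, again starting from an invariant for $C^*$. They
also observed that for many classes the colors can be traded for
gadgets. Such gadgets have to be designed for each class separately, and
they presuppose that the class allows a graph to be enlarged. Nor does
an invariant automatically remain complete when colors are added.
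Kiefer, Schweitzer and Selman \cite{KSS15} construct, for each $k$,
graphs that the 2-dimensional Weisfeiler-Lehman algorithm identifies,
although the $k$-dimensional algorithm fails on some of their colorings.
So the following question arises already for polynomial time.

\begin{question}\label{que:colors}
How many colors must a complete invariant handle in order to yield a
canonical labeling? For which classes are no colors needed?
\end{question}

\noindent
Colors cannot be dropped for all classes, unless all graphs have a
polynomial-time canonical labeling (Proposition \ref{prop:need}). Our
first main result, Theorem \ref{thm:colors}, says that very few are
required. A canonical labeling for $C$ is computable in polynomial time
from any complete invariant for
\begin{itemize}
\item the graphs in $C$ with \emph{two} colors, if $C$ is arbitrary;
\item the graphs in $C$ with \emph{one} color, if $C$ is hereditary;
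\item the \emph{uncolored} graphs in $C$, if $C$ is closed under
  deleting edges.
\end{itemize}
As in \cite{KV08}, a color is a unary relation. In each of the three
cases, an isomorphism test in place of the invariant suffices to find
isomorphisms and automorphism groups (Corollary \ref{cor:search}).

Where Gurevich marks a part of the graph, we delete it. This meets two
obstacles. First, $G-u$ and $G-v$ may be isomorphic although no
automorphism of $G$ takes $u$ to $v$ \cite{HP66}, and the same happens
for edges. Hence two copies of a graph may be dismantled in inequivalent
ways, and following all of them may take exponential time. We show that
it is enough to follow one, and to correct the mistakes with small
precomputed tables while the graph is put together again.

Second, deleting a vertex can multiply the number of automorphisms by an
exponential factor, and then the tables are no longer small. Our second
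main result, Theorem \ref{thm:entropy}, shows that this can always be
avoided. It implies that every graph $G$ on $n$ vertices satisfies
$$
\prod_{v\in V(G)}|\aut(G-v)|\;\le\;(n!)^2\,|\aut(G)|^{\,n-2},
$$
so that $|\aut(G-v)|\le n^2|\aut(G)|$ for some vertex $v$. Consequently,
a hereditary class needs no colors if the automorphisms of its members
can be counted in polynomial time. Without any counting, the same holds
for hereditary classes of bounded functionality, which include those of
bounded degeneracy or bounded clique-width (Theorem \ref{thm:her}). We
have not been able to remove both of these additional hypotheses.

The two techniques together give a result about all graphs. Any complete
invariant for graphs on $n-1$ vertices yields, in polynomial time, a
canonical labeling for graphs on $n$ vertices. Likewise, isomorphism of
$n$-vertex graphs reduces to isomorphism of $(n-1)$-vertex graphs
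(Theorem \ref{thm:dsr}). The usual self-reduction of Graph Isomorphism
\cite{KST93} decreases only the number of unmarked vertices, and its
queries, written as uncolored graphs, are larger than the input. We know
of no earlier reduction that decreases the number of vertices.

Several ingredients come from earlier work. Canonical labeling cosets
are due to Babai and Luks \cite{BL83}. Our correction tables are
modeled on the sifting procedure of Sims \cite{Sim70,FHL80} and on
Babai's tower of groups \cite{Bab79}, although our groups do not form a
chain of subgroups. Choosing a canonical deletion is the basis of
McKay's generation method \cite{McK98}, which uses canonical labelings
to make the choice, whereas we go in the opposite direction. Theorem
\ref{thm:entropy} is derived from Shearer's lemma \cite{CGFS86} and is
in the spirit of Bondy's theorem on induced subsets \cite{Bon72}.

Section \ref{s:defn} collects definitions and tools. The table
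construction is given in Section \ref{s:sift} and applied in Section
\ref{s:colors}. Section \ref{s:her} treats vertex deletion, and Section
\ref{s:concl} lists what remains open.

\section{Preliminaries}\label{s:defn}

\noindent
Graphs are finite, simple and undirected. The neighborhood of a vertex
$v$ is denoted by $N(v)$ and the subgraph induced on $S$ by $G[S]$. An
input graph has vertex set $[n]=\{1,\ldots,n\}$ with $n\ge1$. A subgraph
is renumbered in increasing order before it is passed to a subroutine.

By a \emph{structure} we mean a graph on $[n]$ with at most two unary
relations. The symmetric group $S_n$ acts on structures from the left,
and $\pi x$ is the image of $x$ under $\pi$. Thus $x\cong y$ means that
$y=\pi x$ for some $\pi$, and $\aut(x)$ is the stabilizer of $x$.
Structures are ordered lexicographically by their binary encodings.

All classes of graphs are closed under isomorphism. A class is
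\emph{hereditary} if it is closed under deleting vertices and
\emph{monotone} if it is closed under deleting edges. We do not require
a monotone class to be hereditary. Let $C^{(k)}$ consist of all
$(G,U_1,\ldots,U_k)$ with $G\in C$ and $U_i\subseteq V(G)$. The sets
$U_i$ are the \emph{colors}, and an isomorphism has to preserve each of
them. In particular, $C^{(0)}=C$.

A \emph{canonical labeling} for $C$ assigns to each $G\in C$ a
permutation $\sigma_G$ such that $\sigma_GG=\sigma_HH$ whenever
$G\cong H$. To \emph{canonize} $C$ means to compute a canonical labeling
and, in addition, generators of $\aut(G)$.

We say that \emph{canonization of $C$ reduces to invariants of $D$} if
some deterministic oracle algorithm canonizes $C$, whichever
string-valued complete invariant $f$ for $D$ serves as its oracle. The
algorithm may query only members of $D$ and may use the answers only in
lexicographic comparisons. Charging unit cost for a query or a
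comparison, its running time must be bounded by a polynomial independent
of $f$. The labeling it produces may depend on $f$. If $f$ is computable
in polynomial time, then $C$ is canonized in polynomial time.

A reduction of this kind also works with a mere isomorphism test. The
same simulation is used by Schweitzer \cite[Section~5]{Sch17}.

\begin{lemma}\label{lem:lazy}
  Suppose that canonization of $C$ reduces to invariants of $D$. Given
  $G,H\in C$ and an oracle testing isomorphism in $D$, one can in
  polynomial time compute generators of $\aut(G)$, decide whether
  $G\cong H$, and find an isomorphism if there is one.
\end{lemma}

\begin{proof}
  Run the reduction on $G$ and then on $H$. Throughout both runs, keep
  one list containing a representative of each isomorphism type queried
  so far, and answer a query by the position of its type in the list. At
  every moment the answers given extend to a complete invariant for $D$.
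  Hence the generators are correct, and $G\cong H$ holds exactly when
  $\sigma_GG=\sigma_HH$. In that case $\sigma_H^{-1}\sigma_G$ is an
  isomorphism.
\end{proof}

\noindent
We need two standard facts about permutation groups.
\bigskip

\noindent
{\bf The Schreier-Sims Theorem.}~\cite{Sim70,FHL80} (see also
\cite{Ser03}) {\it Let $\Gamma\le S_n$ be given by generators. A
generating set of size at most $n^2$ can be computed in polynomial time.
If the $\Gamma$-orbit of a structure $z$ has $w$ elements, then
generators of $\Gamma\cap\aut(z)$ and representatives of its $w$ left
cosets in $\Gamma$ can be computed in time polynomial in $w$ and the
input length.}

\section{Descent schemes}\label{s:sift}

\noindent
Fix $n$. A \emph{descent scheme} consists of an $S_n$-invariant set of
structures, called \emph{states}, and two maps. One assigns to a state
$x$ a structure $\bar x$, its \emph{visible part}. The other assigns to
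$x$ a set $\ch(x)$ of states, its \emph{children}. We require the
following.
\begin{itemize}
\item[(D1)] $\overline{\pi x}=\pi\bar x$ and $\ch(\pi x)=\pi\ch(x)$ for
  every $\pi\in S_n$.
\item[(D2)] Any two children of a state are isomorphic.
\item[(D3)] If $x$ has no children, then $\aut(\bar x)=S_n$.
\end{itemize}
The \emph{depth} of the scheme is the largest number of consecutive
steps that can be made from a state to a child. Its \emph{degree} is the
largest size of a set $\ch(x)$. Its \emph{width} is the largest size of
the orbit of $\bar x$ under $\aut(\bar y)$, taken over all states $x$
and all $y\in\ch(x)$.

In all but one of our applications $\bar x=x$, and the reader may keep
this case in mind. The invariant will serve only to secure (D2).

\begin{lemma}\label{lem:sift}
  Consider a descent scheme whose depth, degree and width are at most
  $b$, and whose two maps are available as subroutines. Given a state
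  $x$, one can compute in time polynomial in $n$ and $b$ a permutation
  $\sigma$ and generators of a group $\Gamma$ such that
  \begin{enumerate}
  \item $\sigma\bar x$ depends only on the isomorphism type of $x$, and
  \item $\aut(x)\le\Gamma\le\aut(\bar x)$.
  \end{enumerate}
  The subroutines are called only on $x$ and its descendants.
\end{lemma}

\begin{proof}
  We first define the output by a recursion over all descendants. Then
  we show how to compute it while visiting only polynomially many.

  \smallskip\noindent{\it The definition.}
  To each state $x$ we attach a group $\Gamma(x)\le S_n$, a left coset
  $L(x)$ of this group, and a structure $K(x)$. If $x$ has no children,
  put $\Gamma(x)=L(x)=S_n$ and $K(x)=\bar x$. Otherwise put
  \begin{align*}
    M(x)&=\bigcup_{y\in\ch(x)}L(y),\\
    \calZ(x)&=\{\sigma\bar x:\sigma\in M(x)\},\\
    M_Z(x)&=\{\sigma\in M(x):\sigma\bar x=Z\}
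       \qquad\mbox{for }Z\in\calZ(x),\\
    \Gamma(x)&=\langle\,\sigma^{-1}\tau:
       \sigma,\tau\in M_Z(x),\ Z\in\calZ(x)\,\rangle .
  \end{align*}
  Each set $M_Z(x)$ lies in a single left coset of $\Gamma(x)$. Let
  $K(x)$ be the least element of $\calZ(x)$, and let $L(x)$ be the left
  coset that contains $M_{K(x)}(x)$.

\begin{claim}
  For every state $x$ and every $\pi\in S_n$ the following hold.
  \begin{itemize}
  \item[(a)] $L(\pi x)=L(x)\pi^{-1}$ and $K(\pi x)=K(x)$. If $x$ has
    children, then also $\calZ(\pi x)=\calZ(x)$ and
    $M_Z(\pi x)=M_Z(x)\pi^{-1}$ for all $Z$.
  \item[(b)] $\aut(x)\le\Gamma(x)\le\aut(\bar x)$, and
    $\sigma\bar x=K(x)$ for all $\sigma\in L(x)$.
  \end{itemize}
\end{claim}

\begin{proofofclaim}
  For a state without children, use (D1) and (D3). For other states we
  prove (a) by induction on the largest number of steps that can be made
  from $x$. By (D1) and the induction hypothesis,
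  $M(\pi x)=M(x)\pi^{-1}$. Since
  $(\sigma\pi^{-1})\,\overline{\pi x}=\sigma\bar x$, the assertions on
  $\calZ$, $K$ and $M_Z$ follow. They give
  $\Gamma(\pi x)=\pi\Gamma(x)\pi^{-1}$ and then
  $L(\pi x)=L(x)\pi^{-1}$.

  Every defining generator of $\Gamma(x)$ fixes $\bar x$. Hence
  $\Gamma(x)\le\aut(\bar x)$, and $\sigma\bar x$ has the constant value
  $K(x)$ on $L(x)$. Finally, if $\pi x=x$, then $L(x)=L(x)\pi^{-1}$ by
  (a), which means that $\pi\in\Gamma(x)$.
\end{proofofclaim}

  \noindent
  It therefore suffices to compute one element of $L(x)$ and generators
  of $\Gamma(x)$. Note that the group
  $$
  \Delta(x)=L(x)L(x)^{-1}=\sigma\,\Gamma(x)\,\sigma^{-1}
  \qquad(\sigma\in L(x))
  $$
  is the same for isomorphic states, by (a).

  \smallskip\noindent{\it The tables.}
  Starting from $x$, pass to an arbitrary child as long as possible.
  This gives states $x=x_d,x_{d-1},\ldots,x_0$ with $d\le b$. By (D1)
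  and (D2), if $i\ge1$ and $x'\cong x_i$, then $x'$ has children and all
  of them are isomorphic to $x_{i-1}$. We have $\Delta(x_0)=S_n$. For
  $i\ge1$, \emph{table $i$} consists of generators of $\Delta(x_i)$ and,
  for every $Z\in\calZ(x_i)$, a permutation $t_{i,Z}$ such that
  \begin{equation}\label{eq:table}
    t_{i,Z}\,M_Z(x_i)\subseteq L(x_i).
  \end{equation}

  \smallskip\noindent{\it Using the tables.}
  Assume that tables $1,\ldots,i$ are available. The following procedure
  $\sift(i,x')$ returns an element of $L(x')$ for any state
  $x'\cong x_i$. If $i=0$, it returns the identity. Otherwise it picks
  any one child $y'$ of $x'$, computes $\tau=\sift(i-1,y')$ and
  $Z=\tau\overline{x'}$, and returns $t_{i,Z}\,\tau$.

  To verify this, write $x'=\pi x_i$; the procedure does not need to
  know $\pi$. By induction $\tau\in L(y')$. Hence
  $Z\in\calZ(x')=\calZ(x_i)$ and $\tau\in M_Z(x')=M_Z(x_i)\pi^{-1}$. Now
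  (\ref{eq:table}) gives $t_{i,Z}\,\tau\in L(x_i)\pi^{-1}=L(x')$. The
  procedure does not branch, and it makes $i$ table lookups.

  \smallskip\noindent{\it Building the tables.}
  Assume that tables $1,\ldots,i-1$ are available. For each
  $y\in\ch(x_i)$ compute $\tau_y=\sift(i-1,y)$. We then know
  $$
  \Gamma(y)=\tau_y^{-1}\Delta(x_{i-1})\,\tau_y
  \qquad\mbox{and}\qquad L(y)=\tau_y\Gamma(y).
  $$
  Since $\Gamma(y)\le\aut(\bar y)$, the orbit of $\bar x_i$ under
  $\Gamma(y)$ has at most $b$ elements. By the Schreier-Sims Theorem we
  can compute generators of $\Lambda_y=\Gamma(y)\cap\aut(\bar x_i)$ and
  a set $R_y$ of representatives of its left cosets in $\Gamma(y)$. Let
  $$
  Q=\{\tau_y\rho: y\in\ch(x_i),\ \rho\in R_y\},
  $$
  so that $|Q|\le b^2$. The set $M(x_i)$ is the union of the cosets
  $\tau_y\rho\Lambda_y$, and $\sigma\bar x_i$ is constant on each of
  them. Thus $\calZ(x_i)=\{q\bar x_i:q\in Q\}$, and we can find its
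  least element $K$. For every $Z\in\calZ(x_i)$ choose $q_Z\in Q$ with
  $q_Z\bar x_i=Z$.

  The group $\Gamma(x_i)$ is generated by the groups $\Lambda_y$ and the
  elements $q_Z^{-1}q$, where $q\in Q$ and $Z=q\bar x_i$. Indeed, all of
  these are among its defining generators; for $\lambda\in\Lambda_y$
  write $\lambda=\tau_y^{-1}(\tau_y\lambda)$. Conversely, two elements
  of $M_Z(x_i)$ have the form $q\lambda$ and $q'\lambda'$ with
  $q,q'\in Q$, $\lambda\in\Lambda_y$, $\lambda'\in\Lambda_{y'}$ and
  $q\bar x_i=q'\bar x_i=Z$, and
  $$
  (q\lambda)^{-1}(q'\lambda')
  =\lambda^{-1}\,(q_Z^{-1}q)^{-1}\,(q_Z^{-1}q')\,\lambda'.
  $$
  We have $L(x_i)=q_K\Gamma(x_i)$ and
  $M_Z(x_i)\subseteq q_Z\Gamma(x_i)$. Hence $t_{i,Z}=q_Kq_Z^{-1}$
  satisfies (\ref{eq:table}), and
  $\Delta(x_i)=q_K\Gamma(x_i)q_K^{-1}$. We reduce the generating set of
  this group to at most $n^2$ elements, which completes table~$i$.

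  There are at most $b$ tables. Each has at most $b^2$ entries and takes
  at most $b$ calls of $\sift$, so the total time is polynomial. We
  output $\sigma=\sift(d,x)$ and
  $\Gamma=\sigma^{-1}\Delta(x_d)\,\sigma$.
\end{proof}

\section{Few colors}\label{s:colors}

\noindent
For a graph $G$ on $[n]$ and $S\subseteq[n]$, let $G_S$ denote the graph
on $[n]$ that keeps only the edges of $G$ with both ends in $S$. We
write $S-v$ for $S\setminus\{v\}$.

\begin{theorem}\label{thm:colors}
  Let $C$ be a class of graphs.
  \begin{enumerate}
  \item Canonization of $C$ reduces to invariants of $C^{(2)}$.
  \item If $C$ is hereditary, it reduces to invariants of $C^{(1)}$.
  \item If $C$ is monotone, it reduces to invariants of $C$. Only
    spanning subgraphs of the input are queried.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $f$ be the invariant. In each case we assign to a state a set of
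  \emph{options}, by a rule that commutes with permutations. Two options
  will have the same value of $f$ exactly when they are isomorphic. The
  children are the options with the least value, and no query is made if
  there is only one option. This ensures (D1) and (D2). We begin with
  the simplest case.

  \smallskip\noindent{\it Part 3.}
  The states are the graphs in $C$ on $[n]$, and $\bar x=x$. The options
  of $x$ are the graphs obtained by deleting one edge. Only the edgeless
  graph has no children, so (D3) holds. Depth and degree are at most
  $n^2$. If $y$ is a child of $x$ and $\alpha\in\aut(y)$, then $\alpha x$
  is $y$ with one edge added. Hence the width is at most $n^2$ as well.
  Lemma \ref{lem:sift}, applied to $x=G$, returns a canonical labeling
  and the group $\aut(G)$.

  \smallskip\noindent{\it Part 1.}
  The states are the triples $x=(G,S,A)$, where $G\in C$ is a graph on
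  $[n]$ and $A\subseteq S\subseteq[n]$. They belong to $C^{(2)}$. The
  visible part is $\bar x=(G_S,S,A)$. The options of $x$ are
  $$
  \begin{array}{lll}
    (G,\;S,\;A-v) & \mbox{for } v\in A, & \mbox{if } A\ne\emptyset;\\[2pt]
    (G,\;S-v,\;N(v)\cap S) & \mbox{for } v\in S, & \mbox{if } A=\emptyset.
  \end{array}
  $$
  So a vertex leaving $S$ records its remaining neighbors in $A$, and
  the record is then erased one vertex at a time. A state without
  children has $S=A=\emptyset$, and (D3) holds. The degree is at most
  $n$. The number $|S|+|E(G_S)|+|A|$ drops by one in each step, so the
  depth is at most $n^2$.

  Let $y$ be the child of $x$ given by the vertex $v$, and write
  $\bar y=(F,S',A')$. We can recover $\bar x$ from $\bar y$ and $v$.
  After a step of the first kind, add $v$ to $A'$. After a step of the
  second kind, add $v$ to $S'$, join it to all vertices of $A'$, and
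  then empty $A'$. Both rules commute with permutations. Hence, for
  $\alpha\in\aut(\bar y)$, the structure $\alpha\bar x$ is determined by
  $\alpha(v)$, and the width is at most $n$.

  Apply Lemma \ref{lem:sift} to $x=(G,[n],\emptyset)$. Since
  $\bar x=x$, we obtain a canonical labeling and the group $\aut(G)$.

  \smallskip\noindent{\it Part 2.}
  Take as states the visible parts $(G_S,S,A)$ from Part~1, each being
  its own visible part. Their options are the visible parts of the
  options listed there, which depend only on $(G_S,S,A)$. We evaluate
  $f$ on $(G[S],A)$, which lies in $C^{(1)}$ because $C$ is hereditary.
  Two states are isomorphic exactly when these colored graphs are, since
  the vertices outside $S$ are isolated and uncolored. The rest of the
  argument is unchanged.
\end{proof}

\noindent
By Lemma \ref{lem:lazy}, the reduction of search to decision needs
equally few colors.

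\begin{corollary}\label{cor:search}
  Finding an isomorphism between two graphs in $C$, and computing the
  automorphism group of a graph in $C$, are polynomial-time Turing
  reducible to testing isomorphism in $C^{(2)}$. If $C$ is hereditary,
  then $C^{(1)}$ suffices. If $C$ is monotone, then $C$ itself suffices.
\end{corollary}

\noindent
For fixed $k$, the $k$-dimensional Weisfeiler-Lehman algorithm computes
in polynomial time an invariant that agrees on two graphs exactly when
the algorithm does not distinguish them \cite{IL90}. This gives the
following.

\begin{corollary}\label{cor:wl}
  Let $C$ be monotone. If for some $k$ the $k$-dimensional
  Weisfeiler-Lehman algorithm distinguishes all non-isomorphic uncolored
  graphs in $C$, then $C$ can be canonized in polynomial time.
\end{corollary}

\noindent
A simple diagonalization shows why Part~3 has a hypothesis on the class.

\begin{proposition}\label{prop:need}
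  Suppose that every class of uncolored graphs with a polynomial-time
  complete invariant has a polynomial-time canonical labeling. Then the
  class of all graphs has a polynomial-time canonical labeling. The same
  is true with uniform {\rm NC} in place of polynomial time.
\end{proposition}

\begin{proof}
  Enumerate the algorithms of the given complexity as
  $\mathcal{A}_1,\mathcal{A}_2,\ldots$, and assume that none of them is
  a canonical labeling for all graphs. Say that an algorithm
  \emph{fails on $G$} if it is not a canonical labeling for the class of
  copies of $G$. Every $\mathcal{A}_i$ fails on arbitrarily large
  graphs, since otherwise a finite table would repair it. Choose graphs
  $G_1,G_2,\ldots$ with strictly increasing numbers of vertices such
  that $\mathcal{A}_i$ fails on $G_i$. For the class of all their
  copies, the number of vertices is a complete invariant, but no
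  $\mathcal{A}_i$ is a canonical labeling.
\end{proof}

\section{Deleting vertices}\label{s:her}

\noindent
In Part~2 of Theorem \ref{thm:colors}, the color allows us to remove the
edges at a vertex one by one. Without it, they must go in a single step.
We first show that some vertex always makes this a step of polynomial
width, and then draw algorithmic conclusions.

\subsection{An entropy bound}

\noindent
Let $h_G(v)$ be the number of images of the set $N(v)$ under
$\aut(G-v)$. This number can be exponential. If $G$ consists of a star
with $k$ leaves and $k$ isolated vertices, then
$h_G(v)=\binom{2k}{k}$ for the center $v$.

We write $\ent$ for Shannon entropy and take logarithms to base 2.
\bigskip

\noindent
{\bf The Shearer Lemma.}~\cite{CGFS86} {\it Let $X=(X_j)_{j\in J}$ be a
random vector with finitely many coordinates and values. If every index
lies in at least $k$ of the sets $J_1,\ldots,J_n\subseteq J$, then
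$k\ent(X)\le\sum_{i=1}^n\ent((X_j)_{j\in J_i})$.}
\smallskip

\begin{theorem}\label{thm:entropy}
  Every graph $G$ on $n\ge1$ vertices satisfies
  $$
  \prod_{v\in V(G)}h_G(v)\;\le\;\left(\frac{n!}{|\aut(G)|}\right)^{2}.
  $$
  In particular, $h_G(v)\le n^2$ for some vertex $v$.
\end{theorem}

\begin{proof}
  The case $n=1$ is trivial, so let $n\ge2$. Let $\mathcal{O}$ be the
  set of all graphs on $[n]$ isomorphic to $G$. It has $n!/|\aut(G)|$
  elements. For $F\in\mathcal{O}$ put
  $$
  e_F(v)=|\{F'\in\mathcal{O}:F'-v=F-v\}|,
  $$
  where the equality is one of labeled graphs. Extend
  $\alpha\in\aut(G-v)$ to $[n]$ by fixing $v$. Then $\alpha G$ lies in
  $\mathcal{O}$, agrees with $G$ outside $v$, and gives $v$ the
  neighborhood $\alpha N(v)$. Hence $h_G(v)\le e_G(v)$.

  Let $X$ be a uniformly random element of $\mathcal{O}$, viewed as a
  vector indexed by the pairs of vertices. Given $X-v$, the graph $X$ is
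  uniformly distributed over $e_X(v)$ possibilities. Therefore
  $$
  \ent(X)-\ent(X-v)=\ent(X\mid X-v)=\mathbb{E}\,\log e_X(v).
  $$
  We add these equations over all $v$. The number $\sum_v\log e_F(v)$ is
  the same for all $F\in\mathcal{O}$, because
  $e_{\pi F}(\pi(v))=e_F(v)$. Thus
  $$
  \sum_v\log e_G(v)=n\ent(X)-\sum_v\ent(X-v).
  $$
  Every pair of vertices is present in exactly $n-2$ of the graphs
  $X-v$. By the Shearer Lemma, $\sum_v\ent(X-v)\ge(n-2)\ent(X)$. It
  follows that $\sum_v\log e_G(v)\le2\ent(X)=2\log|\mathcal{O}|$, which
  proves the inequality. For the last assertion use $n!\le n^n$.
\end{proof}

\noindent
An automorphism of $G-v$ preserves $N(v)$ exactly when it extends to an
automorphism of $G$ fixing $v$. So $h_G(v)=|\aut(G-v)|/|\aut(G)_v|$,
where the stabilizer $\aut(G)_v$ has index at most $n$ in $\aut(G)$.
Hence
\begin{equation}\label{eq:ratio}
  \frac{|\aut(G-v)|}{|\aut(G)|}\;\le\;h_G(v)\;\le\;
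  n\,\frac{|\aut(G-v)|}{|\aut(G)|}.
\end{equation}
The left inequality and Theorem \ref{thm:entropy} give the product bound
stated in the introduction. The right inequality provides a rule for
finding a good vertex.

\begin{corollary}\label{cor:rule}
  If $v$ minimizes $|\aut(G-v)|$ among the vertices of an $n$-vertex
  graph $G$, then $|\aut(G-v)|\le n^2|\aut(G)|$ and $h_G(v)\le n^3$.
\end{corollary}

\begin{proof}
  Choose $u$ with $h_G(u)\le n^2$. By (\ref{eq:ratio}),
  $|\aut(G-v)|\le|\aut(G-u)|\le n^2|\aut(G)|$. A second application of
  (\ref{eq:ratio}) bounds $h_G(v)$.
\end{proof}

\subsection{Hereditary classes without colors}

\noindent
A vertex $v$ is a \emph{function of} a set $B\subseteq V(G)-v$ if any
two vertices outside $B\cup\{v\}$ with the same neighbors in $B$ are
either both adjacent or both non-adjacent to $v$. A hereditary class has
\emph{bounded functionality} if, for some constant $k$, each nonempty
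member has a vertex that is a function of a set of at most $k$ vertices.
Examples are hereditary classes of bounded degeneracy or bounded
clique-width, line graphs, permutation graphs, and unit interval graphs
\cite{AAL21}.

\begin{theorem}\label{thm:her}
  Let $C$ be a hereditary class. Canonization of $C$ reduces to
  invariants of $C$ in each of the following cases:
  \begin{enumerate}
  \item the reduction may also call a subroutine that returns
    $|\aut(F)|$ for $F\in C$;
  \item $C$ has bounded functionality.
  \end{enumerate}
  Only uncolored induced subgraphs of the input are queried.
\end{theorem}

\begin{proof}
  We first select in every nonempty $F\in C$ a nonempty set $P(F)$ of
  vertices. It will be preserved by isomorphisms and computable in
  polynomial time, and for a constant $k$ it will satisfy
  \begin{equation}\label{eq:light}
    h_F(v)\le|V(F)|^k\qquad\mbox{for all }v\in P(F).
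  \end{equation}
  In Case~1, let $P(F)$ consist of the vertices minimizing
  $|\aut(F-v)|$, which the subroutine allows us to find. By Corollary
  \ref{cor:rule} we can take $k=3$. In Case~2, let $k$ bound the
  functionality, and let $P(F)$ consist of all vertices $v$ that are a
  function of some set $B$ with $|B|\le k$. They are found by trying all
  such sets. An automorphism of $F-v$ that fixes $B$ pointwise preserves
  $N(v)$. These automorphisms form a subgroup of index at most
  $|V(F)|^k$, which proves (\ref{eq:light}).

  Now consider the states $x=(G_S,S)$, where $G\in C$ is a graph on
  $[n]$ and $S\subseteq[n]$, and put $\bar x=x$. If $S=\emptyset$, there
  are no children. Otherwise the children are the states
  $(G_{S-v},S-v)$ for those $v\in P(G[S])$ that minimize $f(G[S-v])$;
  no query is needed if $|S|=1$. Conditions (D1)--(D3) hold, and the
  depth and the degree are at most $n$.

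  Let $y$ be the child given by $v$, and let $\alpha\in\aut(y)$. Then
  $\alpha$ restricts to an automorphism of $G[S-v]$. The state
  $\alpha x$ is determined by the vertex $\alpha(v)$ and the set
  $\alpha(N(v)\cap S)$. By (\ref{eq:light}), the width is at most
  $n^{k+1}$. Apply Lemma \ref{lem:sift} to $(G,[n])$.
\end{proof}

\noindent
Counting automorphisms reduces to Graph Isomorphism \cite{Mat79}, so
Case~1 has the following consequence.

\begin{corollary}\label{cor:gi}
  Every hereditary class with a polynomial-time complete invariant can
  be canonized in polynomial time with an oracle for Graph Isomorphism.
\end{corollary}

\begin{remark}\rm
  For such classes, any progress on isomorphism testing therefore
  carries over to canonization. For instance, Theorem~1.1 of the recent
  preprint \cite{HJ26} gives an isomorphism test running in time
  $n^{O(\log n/(\log\log n)^{1/6})}$, and using it in Corollary
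  \ref{cor:gi} gives canonization within the same bound. For general
  graphs, canonization has required separate work \cite{BL83,Bab19}.
\end{remark}

\noindent
We noted at the outset that a canonical labeling provides both a
complete invariant and explicit isomorphisms. For hereditary classes the
converse holds, up to randomization.

\begin{corollary}\label{cor:converse}
  Let $C$ be a hereditary class with a polynomial-time complete
  invariant. Suppose that an isomorphism between isomorphic members of
  $C$ can be found in deterministic polynomial time. Then $C$ can be
  canonized in randomized polynomial time, with error probability at
  most $2^{-n}$.
\end{corollary}

\begin{proof}
  We implement the subroutine of Case~1. Given $F\in C$ with at most $n$
  vertices, choose a uniformly random permutation $\pi$ of $V(F)$ and
  find $\varphi$ with $\varphi F=\pi F$. The graph $\pi F$ determines
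  $\varphi$, and conditioned on this graph $\pi$ is uniform in
  $\varphi\aut(F)$. So $\varphi^{-1}\pi$ is a uniformly random
  automorphism of $F$.

  Draw $n^2$ batches of $s$ such automorphisms. As long as the subgroup
  generated so far is proper, the next batch at least doubles its order
  with probability at least $1-2^{-s}$. Since $|\aut(F)|\le2^{n^2}$, we
  obtain all of $\aut(F)$ except with probability at most $n^22^{-s}$.
  The order of the generated group is computable in polynomial time
  \cite{FHL80}. The reduction makes polynomially many calls, so a
  suitable $s=n+O(\log n)$ gives the required bound. We stop the
  reduction if it exceeds the time bound of an error-free run.
\end{proof}

\subsection{Downward self-reducibility}

\noindent
The group orders needed in Corollary \ref{cor:rule} concern only graphs
smaller than $G$. Edge deletion allows us to compute them.

\begin{theorem}\label{thm:dsr}
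  There are deterministic polynomial-time oracle algorithms for the
  following tasks, where $n\ge2$ is part of the input and all graphs are
  uncolored.
  \begin{enumerate}
  \item Canonize the graphs on $n$ vertices, given any complete
    invariant for the graphs on $n-1$ vertices.
  \item Decide whether two graphs on $n$ vertices are isomorphic, find
    an isomorphism if they are, and compute their automorphism groups,
    given an isomorphism test for the graphs on $n-1$ vertices.
  \end{enumerate}
  Only subgraphs of the input graphs are queried.
\end{theorem}

\begin{proof}
  Let $f$ be the invariant. The class of all graphs on $n-1$ vertices is
  monotone. By Part~3 of Theorem \ref{thm:colors}, whose algorithm does
  not depend on the class, we can use $f$ to compute $|\aut(G-v)|$ for
  every graph $G$ on $[n]$ and every vertex $v$.

  Consider the states $x=(F,S)$, where $|S|\in\{0,n-1,n\}$ and $F$ is a
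  graph on $[n]$ with all edges inside $S$. Put $\bar x=x$, and define
  the children as follows.
  \begin{itemize}
  \item If $|S|=n$, take the vertices $v$ minimizing $|\aut(F-v)|$, and
    among them those minimizing $f(F-v)$. The children are the
    corresponding states $(F_{S-v},S-v)$.
  \item If $|S|=n-1$ and $F$ has an edge, the children are the states
    $(F-e,S)$ for the edges $e$ minimizing $f((F-e)[S])$.
  \item If $|S|=n-1$ and $F$ has no edge, the only child is
    $(F,\emptyset)$. This state has no children.
  \end{itemize}
  Conditions (D1)--(D3) hold, and the depth and the degree are at most
  $n^2$. In a step of the first kind, every automorphism of the child
  fixes $v$, so the relevant orbit has $h_F(v)$ elements. This is at
  most $n^3$ by Corollary \ref{cor:rule}. In steps of the other two
  kinds, the orbit has at most $n^2$ and at most $n$ elements,
  respectively. Lemma \ref{lem:sift}, applied to $(G,[n])$, proves
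  Part~1. Part~2 follows by Lemma \ref{lem:lazy}.
\end{proof}

\section{Conclusion and open problems}\label{s:concl}

\noindent
We have answered Question \ref{que:colors} to within one color.
Canonical labeling reduces to a complete invariant, and isomorphism
search to isomorphism testing, with two colors for arbitrary classes,
with one for hereditary classes, and with none for monotone classes. By
Proposition \ref{prop:need}, canonization of arbitrary classes needs at
least one color, unless all graphs have a polynomial-time canonical
labeling. We do not know whether one color is always enough.

The main case left open is that of a hereditary class with no colors and
no further hypothesis. By Theorem \ref{thm:her}, it would suffice to
reduce counting automorphisms to testing isomorphism within the class.
Theorem \ref{thm:entropy} shows that suitable vertices are plentiful:
all but a fraction $2/c$ of them satisfy $h_G(v)\le n^c$. However, the
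algorithm needs a suitable vertex in each of $n$ successive steps, and
we do not know how to recognize one from the invariant alone.

Finally, our descent schemes have polynomial depth, and the tables are
built one after another. So the parallel question of \cite{KV08} is not
settled here. It would be interesting to know whether a complete
invariant in NC for a monotone class of uncolored graphs always yields a
canonical labeling in NC.

\end{document}
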